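# The cost of leaving dependent censoring unspecified: minimax rates in the single risk copula model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single risk model, the duration of interest follows a Cox model and is linked by a one-parameter copula to a censoring time whose distribution is not modelled. We determine the minimax rates when there are $d$ bounded continuous covariates, and the censoring hazard and the covariate density are $s$-Hölder in them. We assume bounded hazards, finite follow-up, and early censoring that is correlated with a known function of the covariates. The copula family must satisfy smoothness and curvature conditions, as the Clayton and Frank families do. For these families and $0\le s\le d/4$, the rates for the regression coefficients, the dependence parameter and the survival function are
$$n^{-\frac{8s+2d}{12s+5d}},\qquad n^{-\frac{12s+d}{12s+5d}},\qquad n^{-\frac{4s}{4s+d}} .$$
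Away from independence, $\sqrt n$-estimation is possible exactly when $s\ge d/4$, and knowing the copula does not lower this threshold. Without any smoothness the first two rates are $n^{-2/5}$ and $n^{-1/5}$ in every dimension, although the survival function then has no uniformly consistent estimator. The bounds match without logarithmic factors, also as the copula approaches independence.

Keywords: dependent censoring, copula, proportional hazards, minimax rate

## 1 Introduction

In many studies a duration $T$ is observed only if it ends before a second duration $C$. When the two are independent given the covariates, the partial likelihood of Cox (1972) estimates a proportional hazards (PH) model for $T$ at rate $\sqrt n$. The distribution of $C$ never has to be estimated, and it may depend on the covariates in any way. When $T$ and $C$ are dependent, their distributions are not identifiable without further restrictions (Tsiatis, 1975).

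Lo and Wilke (2022) proposed to retain the convenience of the Cox model under dependence. They model the margin of $T$ and the copula, and leave the margin of $C$ unspecified. Their derivation of $\sqrt n$-consistency, however, assumes a parametric model for the observable distribution in a first stage, and this does restrict the margin of $C$. We ask what can be estimated when no such model is available.

The answer depends on the smoothness $s$ of the censoring hazard and the covariate density in the $d$ covariates. Under the assumptions of Section 2, the minimax rates for the Clayton, Frank, Ali–Mikhail–Haq (AMH) and Farlie–Gumbel–Morgenstern (FGM) families are as follows.

| | $s=0$ | $0<s<d/4$ | $s\ge d/4$ |
|---|---|---|---|
| regression coefficients $\beta$ | $n^{-2/5}$ | $n^{-(8s+2d)/(12s+5d)}$ | $n^{-1/2}$ |
| dependence parameter $\theta$ | $n^{-1/5}$ | $n^{-(12s+d)/(12s+5d)}$ | $n^{-1/2}$ |
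| survival function $S$ | $1$ | $n^{-4s/(4s+d)}$ | $n^{-1/2}$ |

Earlier work on dependent risks has mostly taken one of three routes. The first imposes a regression structure on both risks and uses covariate variation (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). The second takes the copula as known. The margins are then nonparametric (Zheng and Klein, 1995; Rivest and Wells, 2001), or both follow semiparametric regressions (Chen, 2010). The third estimates the copula parameter under a parametric model for the censoring margin (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024).

A smaller literature leaves the censoring margin free. Wang (2023) treats an exponential $T$, which Lo and Wilke (2022) extend to regression models. Hiabu et al. (2025) identify the copula parameter from exclusion restrictions. Shih et al. (2026) identify ratios of covariate effects, and Willems et al. (2025) bound the Cox coefficients, in both cases without a copula model. Tedesco (2026) identifies an Archimedean generator from one excluded covariate and gives asymptotic theory for a categorical covariate. He observes that the model fails to hold exactly after a continuous covariate is binned. Our lower bounds show that the effect of such averaging cannot be fully removed by any method when $s<d/4$.

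The threshold $d/4$ and the rate $n^{-4s/(4s+d)}$ are familiar from integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and from missing data (Robins et al., 2008, 2009). We use their higher-order corrections and their method of testing against a mixture. Robins and Ritov (1997) stress that identifiable parameters can be inestimable without smoothness, and Horowitz (1999) obtains slow rates from short durations in the mixed PH model. To our knowledge, the first two rows of the table have not appeared before.

The contributions are the following.

(i) We construct an estimator that attains all rates in the table. For $s=0$ it needs neither a censoring model nor smoothing in the covariates.

(ii) We prove matching lower bounds near every smooth interior point of the model. Those for $\beta$ and $S$ hold with a known copula, so they also limit sensitivity analyses that fix the copula and leave the censoring margin free.

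(iii) We show that the loss relative to $\sqrt n$ is governed by one curvature coefficient of the copula, and we find the exact transition to the Cox rate as this coefficient vanishes.

(iv) We show that smoothness of the copula matters. Under a known Gumbel copula and $s=0$, even $\beta$ has no uniformly consistent estimator.

Section 2 describes the model, Section 3 treats identifiability, and Section 4 gives the estimator and the rates. All proofs are in Supplementary Material S.I.

## 2 The model

A function is called *smooth* on a set if it is the restriction of a $C^\infty$ function on a neighbourhood of that set. We write $a\lesssim b$ or $a=O(b)$ when $|a|$ is at most a constant multiple of $b$. The constant depends only on the copula family and on the quantities $d,s,L,q$ introduced below.

### 2.1 Competing risks

Follow-up ends at time 1. We observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C,1)$, $\delta=1\{T<\min(C,1)\}$ and $Z\in[0,1]^d$. The conditional survival functions of $T$ and $C$ are $S(t|z)$ and $R(t|z)$. The overall survival function is $\pi(t|z)=\Pr(T>t,C>t\mid z)$, and $f(t|z)$ is the sub-density of observed failures. The sub-density of observed censorings is $-\partial_t\pi-f$.

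### 2.2 Copula model

For $\theta$ in a compact interval $\Theta$, let
$$\Pr(T>t,C>c\mid z)=\mathcal K_\theta\{S(t|z),R(c|z)\}.$$
For $0<p\le u\le1$, let $\mathcal R_\theta(u,p)$ be the solution $v$ of $\mathcal K_\theta(u,v)=p$, and put
$$G_\theta(u,p)=u\,(\partial_u\mathcal K_\theta)\{u,\mathcal R_\theta(u,p)\},\qquad \rho_\theta(u)=(\partial_pG_\theta)(u,u).$$

**Assumption 1 (Copula).**

(i) On the set where it is positive, $\mathcal K_\theta(u,v)$ is smooth in $(\theta,u,v)$, with $\partial_u\mathcal K_\theta>0$ and $\partial_v\mathcal K_\theta>0$.

(ii) $\partial_\theta\rho_\theta(1)\neq0$ on $\Theta$.

(iii) $\partial_p^2G_\theta(u,p)=\kappa(\theta)W_\theta(u,p)$, where $\kappa$ is smooth and $W$ is smooth in $(\theta,u,p)$ and positive.

Part (i) makes $\mathcal R$ and $G$ well defined and smooth. The number $\rho_\theta(1)$ is the copula density at $(1,1)$, so part (ii) says that $\theta$ changes the dependence between short durations. We call $\kappa(\theta)$ the *curvature*.

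**Lemma 1.** *Assumption 1 holds on compact subintervals of the following ranges.*

| Family | Range | $\rho_\theta(1)$ | $\kappa(\theta)$ |
|---|---|---|---|
| Clayton | $\theta\ge-1$ | $1+\theta$ | $\theta(1+\theta)$ |
| Frank | $\theta\in\mathbb R$ | $\theta/(1-e^{-\theta})$ | $\theta$ |
| AMH, FGM | $-1<\theta<1$ | $1+\theta$ | $\theta$ |
| $\{\theta uv+(1-\theta)(u+v-1)\}_+$ | $0\le\theta\le1$ | $\theta$ | $0$ |

Since $G_\theta(u,u)=u$, Taylor's formula gives a smooth $V$ with
$$G_\theta(u,p)=u+\rho_\theta(u)(p-u)+\kappa(\theta)(p-u)^2V_\theta(u,p). \tag{1}$$
Fix a constant $L\ge100$. We extend $V$ from the compact set $\{\theta\in\Theta,\ 1/L\le p\le u\le1\}$ to a smooth function with compact support in $\mathbb R^3$. Outside that set we use (1) as the definition of $G$.

### 2.3 Marginal survival model

For $t\in[0,1]$, let
$$S(t|z)=\exp\{-\Lambda(t)e^{z'\beta}\},\qquad R(t|z)=\exp\{-\Gamma(t|z)\},$$
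where $\Lambda(t)=\int_0^t\lambda(y)dy$ and $\Gamma(t|z)=\int_0^t\mu(y|z)dy$ with measurable hazards $\lambda$ and $\mu$. Differentiating the joint survival function gives
$$f(t|z)=\lambda(t)e^{z'\beta}\,G_\theta\{S(t|z),\pi(t|z)\}. \tag{2}$$
For Archimedean copulas, (2) is the differential form of the copula-graphic formula of Rivest and Wells (2001).

Let $\|\cdot\|_0$ be the supremum norm on $[0,1]^d$. For $s>0$, let $m$ be the largest integer strictly below $s$. The Hölder norm $\|\cdot\|_s$ is the maximum of the supremum norms of the derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$. Let $q(z)$ be a known smooth vector function whose first $d+1$ coordinates are $(1,z')'$.

**Assumption 2 (Margins and covariates).**

(i) $\theta\in\Theta$, $\beta\in[-L,L]^d$ and $1/L\le\lambda\le L$.

(ii) $\mu\ge0$, $\sup_t\|\mu(t|\cdot)\|_s\le L$, and $\pi(1|z)\ge1/L$ for all $z$.

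(iii) The eigenvalues of $\operatorname{Var}(Z)$ are at least $1/L$. If $s>0$, then $Z$ has an unknown density $g\ge1/L$ with $\|g\|_s\le L$.

(iv) $|\operatorname{Cov}\{q(Z),\Gamma(t|Z)\}|\ge t/L$ for $0\le t\le1/L$.

We denote the resulting model by $\mathcal P_s$. Neither hazard has to be continuous in time. In $\mathcal P_0$ the censoring hazard need not be continuous in $z$ either.

## 3 Identifiability

Assumption 2(iv) requires early censoring to vary with the covariates. Proposition 2 of Lo and Wilke (2022) asserts identifiability without a condition of this kind, but some condition is needed.

To see this, take a Clayton copula with $\theta>0$, $\lambda=1$ and $R^{-\theta}=1+\theta tS^{-\theta}$. Then
$$\pi=S(1+\theta t)^{-1/\theta},\qquad f=\frac{e^{z'\beta}\pi}{1+\theta t}.$$
The same $\pi$ and $f$ arise from independent risks with $\lambda(t)=1/(1+\theta t)$ and $\mu(t|z)=(1+\theta te^{z'\beta})/(1+\theta t)$. In both models $\mu(0|z)=1$ for all $z$.

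Under Assumption 2(iv), identifiability holds in a quantitative form. Let a subscript $0$ mark true values. A *candidate* is any $\vartheta=(\theta,\beta,\Lambda)$ satisfying Assumption 2(i). With $u_y=\exp\{-\Lambda(y)e^{Z'\beta}\}$ and the true $\pi$, define
$$\Psi_t(\vartheta)=E\big[q(Z)e^{-Z'\beta}\delta1\{X\le t\}\big]-\int_0^tE\big[q(Z)G_\theta\{u_y,\pi(y|Z)\}\big]d\Lambda(y).$$
By (2), $\Psi_t(\vartheta_0)=0$. Write $\|\Psi\|_{[0,b]}=\sup_{t\le b}|\Psi_t|$, and let $\Psi^{(1)}$ be the first coordinate of $\Psi$.

**Lemma 2.** *Under Assumptions 1 and 2 there is a constant $b_0>0$ such that, for every candidate and every $0<b\le b_0$,*
$$b|\beta-\beta_0|+b^2|\theta-\theta_0|\lesssim\|\Psi(\vartheta)\|_{[0,b]}. \tag{3}$$
*Moreover,*
$$\sup_{t\le1}|\Lambda(t)-\Lambda_0(t)|\lesssim\|\Psi^{(1)}(\vartheta)\|_{[0,1]}+|\beta-\beta_0|+|\theta-\theta_0|. \tag{4}$$

Since $\Psi$ is determined by the observable distribution, $\theta$, $\beta$ and $\Lambda$ are identifiable in $\mathcal P_s$ for every $s\ge0$. The slow rates below therefore occur in an identified model.

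## 4 Estimation

Throughout, $\gamma=\min\{4s/(4s+d),\,1/2\}$.

### 4.1 The estimator

We estimate $\Psi$ by means of (1). The first two terms of (1) are affine in $p$, so $\pi(y|Z)$ can be replaced there by $1\{X>y\}$ without bias. The third term requires
$$I_t(\alpha)=E\Big[q(Z)\Big\{\frac{\pi(t|Z)-u}{t}\Big\}^2V_\theta\{u,\pi(t|Z)\}\Big],\qquad u=\exp(-txe^{Z'\beta}),$$
where $\alpha=(\theta,\beta,x)$ ranges over $\Theta\times[-L,L]^d\times[1/L,L]$. This quantity is bounded uniformly in $t$.

**Lemma 3.** *Under Assumptions 1 and 2 there are uniformly bounded estimators $\hat I_t(\alpha)$, continuous in $\alpha$, such that for $0<t<1$,*
$$E\sup_\alpha|\hat I_t(\alpha)-I_t(\alpha)|\lesssim(nt)^{-\gamma}.$$
*For $s=0$ one may take $\hat I_t=0$.*

With $\mathbb P_n$ the sample average, put
$$\begin{aligned}\hat\Psi_t(\vartheta)={}&\mathbb P_n\big[q(Z)e^{-Z'\beta}\delta1\{X\le t\}\big]-\int_0^t\mathbb P_n\big[q(Z)\{u_y+\rho_\theta(u_y)(1\{X>y\}-u_y)\}\big]d\Lambda(y)\\&-\kappa(\theta)\int_0^ty^2\hat I_y\{\theta,\beta,\Lambda(y)/y\}\,d\Lambda(y).\end{aligned}$$
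To first order in $y$, the second term keeps censored subjects in the risk set with weight $1-\rho_\theta(1)$. This weight is zero under independence. Define
$$D_n(\theta)=\max\{1,\ |\kappa(\theta)|\,n^{1/2-\gamma}\}.$$

Like that of Lo and Wilke (2022), our estimator minimises a distance. It has three steps, in which $b_0$ is a sufficiently small constant.

1. On the first half of the sample, minimise $\|\hat\Psi(\vartheta)\|_{[0,b_0]}$ over candidates. Call the resulting dependence parameter $\tilde\theta$.
2. On the second half, minimise $\|\hat\Psi(\vartheta)\|_{[0,\hat b]}$ with $\hat b=b_0D_n(\tilde\theta)^{-2/(5-2\gamma)}$. This gives $(\hat\theta,\hat\beta)$.
3. Minimise $\|\hat\Psi^{(1)}(\hat\theta,\hat\beta,\Lambda)\|_{[0,1]}$ over $\Lambda$, and put $\hat S(t|z)=\exp\{-\hat\Lambda(t)e^{z'\hat\beta}\}$.

Minimisation on a window $[0,b]$ is understood up to a tolerance $b/n$. The criteria are continuous in $(\theta,\beta,\lambda)\in\mathbb R^{d+1}\times L^1[0,1]$, so measurable choices can be made from a countable dense set.

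### 4.2 Large sample properties

Define the rates
$$r_{0,n}(\theta)=\frac{D_n(\theta)^{1/(5-2\gamma)}}{\sqrt n},\qquad r_{1,n}(\theta)=\frac{D_n(\theta)^{3/(5-2\gamma)}}{\sqrt n},\qquad r_{2,n}(\theta)=\frac{D_n(\theta)}{\sqrt n}.$$
For fixed $\theta$ with $\kappa(\theta)\ne0$, these have the orders shown in Section 1.

**Theorem 1.** *Under Assumptions 1 and 2, uniformly over $\mathcal P_s$,*
$$|\hat\beta-\beta_0|=O_P\{r_{0,n}(\theta_0)\},\qquad|\hat\theta-\theta_0|=O_P\{r_{1,n}(\theta_0)\},$$
$$\sup_{t\le1,\,z}|\hat S(t|z)-S_0(t|z)|=O_P\{r_{2,n}(\theta_0)\}.$$

The estimator uses $s$ and $L$, but it adapts to the unknown curvature. All three rates are $n^{-1/2}$ when $\kappa(\theta_0)=0$, whatever the value of $s$. This covers independence and the whole of the last family in Lemma 1. For the other four families, with $s=0$ and $\theta_0$ near zero, the rates are
$$n^{-1/2}+|\theta_0|^{1/5}n^{-2/5},\qquad n^{-1/2}+|\theta_0|^{3/5}n^{-1/5},\qquad n^{-1/2}+|\theta_0|.$$
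In particular, $\hat\theta/\theta_0\to1$ in probability whenever $\sqrt n|\theta_0|\to\infty$. Dependence can thus be detected on the parametric scale without any smoothness of the censoring hazard.

### 4.3 Lower bounds

Fix a law of $Z$ that satisfies Assumption 2(iii) and has a bounded density. Write $\omega=(\theta,\beta,\lambda,\mu)$, with norm
$$\|\omega\|=|\theta|+|\beta|+\sup_t|\lambda(t)|+\sup_t\|\mu(t|\cdot)\|_s.$$
Call $\omega$ *regular* if $\lambda$ and $\mu$ are smooth and $\omega$ is an interior point of the set defined by Assumption 2. For example, let $Z$ be uniform, $\beta=0$, $\lambda=1/4$ and $\mu=(1+z_1)/8$. This point is regular for every interior $\theta$.

Let $\psi_0(\omega)$ be the first coordinate of $\beta$, let $\psi_1(\omega)=\theta$, and let $\psi_2(\omega)=S(t^*|z^*)$ for fixed $t^*\in(0,1]$ and $z^*$.

**Theorem 2.** *Let Assumption 1 hold. Fix $\beta_0,\lambda_0,\mu_0$ and a compact set $\Theta_0$ such that $\omega_0=(\theta_0,\beta_0,\lambda_0,\mu_0)$ is regular for every $\theta_0\in\Theta_0$. For each $\varrho>0$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $\theta_0\in\Theta_0$ and $\nu\in\{0,1,2\}$, every estimator $\hat\psi$ satisfies*
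$$\Pr\nolimits_\omega\{|\hat\psi-\psi_\nu(\omega)|\ge c\,r_{\nu,n}(\theta_0)\}\ge1/4$$
*at some regular $\omega$ with $\|\omega-\omega_0\|\le\varrho$. This point can be chosen with $\theta=\theta_0$ if $\nu\ne1$, with $\beta=\beta_0$ if $\nu\neq0$, and with $|\theta-\theta_0|\le r_{1,n}(\theta_0)$ if $\nu=1$.*

Theorems 1 and 2 establish the table of Section 1 for every family that satisfies Assumption 1 with $\kappa\not\equiv0$.

The exponents can be understood as follows. A rapid oscillation of $\pi(t|z)$ in $z$ cannot be seen in the sample. By (1) and (2), it nevertheless shifts the local average of $f$ by about $\kappa$ times its variance. At time $t$ an undetected variance can be of order $t^2(nt)^{-\gamma}$. A change in $\beta$ affects $f$ at order 1, and a change in $\theta$ affects it at order $t$. The oscillation can therefore imitate either change except on an initial window $[0,b]$, whose length solves $|\kappa|b^2(nb)^{-\gamma}=(nb)^{-1/2}$.

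The obstruction persists if convergence is required only at each fixed distribution.

**Corollary 1.** *Let Assumption 1 hold, and suppose there is a regular point with $\kappa(\theta_0)\neq0$. Let $\epsilon_n=o\{r_{\nu,n}(\theta_0)\}$. For every sequence of estimators of $\psi_\nu$ there is a fixed member of $\mathcal P_s$ at which the error is not $O_P(\epsilon_n)$. In particular, if $s<d/4$, no estimator of $\beta$, $\theta$ or $S(t^*|z^*)$ is $\sqrt n$-consistent at every member of $\mathcal P_s$.*

The Gumbel copula violates Assumption 1(i) at $(1,1)$. In that case short durations give no protection.

**Proposition 1.** *Let the copula be Gumbel with a known parameter $\theta>1$, let $s<d/4$, and let $(\beta_0,\lambda_0,\mu_0)$ be regular. Then the conclusion of Theorem 2 holds for $\psi_0$ with $n^{-4s/(4s+d)}$ in place of $r_{0,n}$. For $s=0$ there is no uniformly consistent estimator of $\beta$.*

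## 5 Summary and Conclusion

Under independent censoring, leaving the censoring distribution unspecified does not affect the rate of convergence. Under Assumptions 1 and 2 with continuous covariates, this remains true exactly when the copula has zero curvature or $s\ge d/4$. Otherwise the coefficients, the dependence and the survival function have three different optimal rates. The first two remain polynomial without any smoothness, and the optimal estimator obtains them from a shrinking window of short durations.

The lower bounds need continuous covariates, so they do not apply to the binary covariate examples of Lo and Wilke (2022). Our estimator was designed to attain the rates, and we have not studied its finite sample behaviour. Adaptation to unknown $s$, limit distributions, and a matching upper bound for the Gumbel copula are left open.

# Supplementary Material

## S.I: Proofs

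### Proof of Lemma 1

Part (i) of Assumption 1 can be read from the formulas of the copulas, whose singularities at $\theta=0$ are removable.

For an Archimedean copula with generator $\phi$, we have $G_\theta(u,p)=u\,w(p)/w(u)$ with $w\propto1/(\phi^{-1})'$. For the Clayton, Frank, AMH and last families, $w(p)$ is respectively
$$p^{1+\theta},\qquad (e^{\theta p}-1)/\theta,\qquad p(1-\theta+\theta p),\qquad1-\theta+\theta p.$$
Hence $\rho_\theta(1)=w'(1)/w(1)$ and $\partial_p^2G_\theta=u\,w''(p)/w(u)$, which give the entries of the table.

For FGM, $\mathcal K_\theta=uv\{1+\theta(1-u)(1-v)\}$ has density $1+\theta$ at $(1,1)$. At $v=\mathcal R_\theta(u,p)$,
$$\partial_p^2G_\theta=\frac{u\,\partial_u\partial_v\log\partial_v\mathcal K_\theta}{\partial_v\mathcal K_\theta}=\frac{2\theta}{\{1+\theta(1-u)(1-2v)\}^3}.$$
In every case $\rho_\theta(1)$ has a positive derivative. $\square$

### Proof of Lemma 2

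Put $a=\beta_0-\beta$, $\Delta=\Lambda-\Lambda_0$ and $\tau=\rho_\theta(1)-\rho_{\theta_0}(1)$. Assumption 1(ii) gives $|\tau|\asymp|\theta-\theta_0|$. Let $G^0(y,z)=G_{\theta_0}\{S_0(y|z),\pi(y|z)\}$. This function is Lipschitz in $y$, bounded away from zero, and equal to 1 at $y=0$. By (2),
$$\Psi_t=E\Big[q(Z)\int_0^t\Big\{\lambda_0(e^{Z'a}-1)G^0-(\lambda-\lambda_0)G^0-\lambda\big(G_\theta(u_y,\pi)-G^0\big)\Big\}dy\Big]. \tag{5}$$

We have $|u_y-S_0|\lesssim|\Delta(y)|+y|a|$. Since $\partial_v\mathcal K_{\theta_0}(1,1)=1$, we also have
$$\pi-S_0=\mathcal K_{\theta_0}(S_0,R)-\mathcal K_{\theta_0}(S_0,1)=-\Gamma+O(y^2).$$
Therefore (1) gives
$$G_\theta(u_y,\pi)-G^0=-\tau\Gamma(y|Z)+O\big(|\Delta(y)|+y|a|+y^2|\tau|\big). \tag{6}$$

Let $\mathcal N=\sup_{t\le b}|\Delta(t)|+b|a|+b^2|\tau|$. For $t\le b$, integration by parts gives $\int_0^tG^0d\Delta=\Delta(t)+O(b\mathcal N)$. Hence
$$\Psi_t=\Lambda_0(t)E[q(e^{Z'a}-1)]-\Delta(t)Eq+\tau\int_0^tE[q\,\Gamma(y|Z)]d\Lambda(y)+O(b\mathcal N). \tag{7}$$
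Subtract $Eq$ times the first coordinate of (7). This removes $\Delta$ and yields
$$\sup_{t\le b}\Big|\Lambda_0(t)v+\tau\int_0^tm(y)\,d\Lambda(y)\Big|\lesssim J:=\|\Psi\|_{[0,b]}+b\mathcal N, \tag{8}$$
where $v=\operatorname{Cov}(q,e^{Z'a})$ and $m(y)=\operatorname{Cov}\{q,\Gamma(y|Z)\}$. The function $m$ is Lipschitz with $m(0)=0$. Also $|v|\gtrsim|a|$, because $\operatorname{Cov}(Z'a,e^{Z'a})\ge e^{-2dL}\operatorname{Var}(Z'a)$.

Evaluating (8) at $t=hb$, for any $h\in(0,1)$, gives
$$b|v|\lesssim J/h+hb^2|\tau|.$$
Now let $b\le1/L$, so that $|m(b)|\ge b/L$. There is a constant $c\in(0,1)$ with $|m(y)-m(b)|\le b/(2L)$ on $[(1-c)b,b]$. The integral of $m\,d\Lambda$ over this interval therefore has norm at least $cb^2/(2L^2)$. Taking the increment in (8) over the interval gives
$$b^2|\tau|\lesssim J+b|v|.$$
With $h$ a small constant, the last two displays imply $b|a|+b^2|\tau|\lesssim J$. The first coordinate of (7) then gives $\sup_{t\le b}|\Delta(t)|\lesssim J$. Thus $\mathcal N\lesssim\|\Psi\|_{[0,b]}+b\mathcal N$, which proves (3) for small $b_0$.

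For (4), let $\bar G(y)=EG^0(y,Z)$ and $H(t)=\int_0^t\bar Gd\Delta$. By (5) and (6),
$$\Psi_t^{(1)}=-H(t)+O\Big(|a|+|\tau|+\int_0^t|\Delta(y)|dy\Big). \tag{9}$$
Since $1/\bar G$ is bounded and Lipschitz, integration by parts in $\Delta(t)=\int_0^t\bar G^{-1}dH$ gives $|\Delta(t)|\lesssim\sup_{y\le t}|H(y)|$. Gronwall's inequality completes the proof. $\square$

### Proof of Lemma 3

If $s=0$ or $nt<1$, take $\hat I_t=0$. Otherwise put $N=nt\ge1$. The construction is a third-order correction in the manner of Kerkyacharian and Picard (1996) and Robins et al. (2008). We give it in full because the effective sample size $N$ and the uniformity in $\alpha$ are needed.

*Step 1: reduction to an integral functional.* Let $Y=(1,\,1\{X\le t\}/t)'$ and
$$\varphi(z)=g(z)E[Y|Z=z]=\big(g(z),\ g(z)\{1-\pi(t|z)\}/t\big)'.$$
The function $1-\pi$ is a smooth function of $(\Lambda_0e^{z'\beta_0},\Gamma)$ that vanishes at the origin. It is therefore a linear combination of these two arguments with smooth coefficients. Both arguments have Hölder norm $O(t)$, so $\|\varphi\|_s\lesssim1$. Also $E[|Y|^j\mid Z]\lesssim t^{1-j}$ for $j=2,4$.

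We have $I_t(\alpha)=\int F\{z,\varphi(z)\}dz$, where
$$F(z,y)=\chi(y)\,y_1q(z)\,w^2V_\theta(u,u+tw),\qquad w=\frac{1-u}t-\frac{y_2}{y_1}.$$
Here $\chi$ is a fixed smooth function with compact support in $\{y_1>0\}$ that equals 1 at all possible values of $\varphi$. Each derivative of $F$ in $(z,y,\alpha)$ is bounded uniformly in $t$. We treat one coordinate of $F$ at a time.

*Step 2: projections.* For $k\ge1$, let $\Pi_k$ be the $L^2(dz)$ projection on piecewise polynomials of degree less than $s$, on a grid of $\lceil k^{1/d}\rceil^d$ equal cubes. Its kernel is $O(k)$ and vanishes unless both arguments lie in the same cube. It satisfies $\|h-\Pi_kh\|_0\lesssim k^{-s/d}\|h\|_s$. Put $\varphi_k=\Pi_k\varphi$.

Split the sample into four parts of nearly equal size, numbered $0,\dots,3$. The average $\hat\varphi_k^{(i)}(z)$ of $\Pi_k(z,Z)Y$ over part $i$ is unbiased for $\varphi_k(z)$. Its error $\xi_k$ satisfies, for every fixed $h\in L^2$,
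$$E\Big(\int h'\xi_k\,dz\Big)^2\lesssim\frac1N\int|h|^2dz,\qquad E|\xi_k(z)|^2\lesssim\frac kN. \tag{10}$$
The fourth moment formula for independent sums gives $E|\xi_k(z)|^4\lesssim(k/N)^2+(k/N)^3$. The pilot $\tilde\varphi=\hat\varphi^{(0)}_k$ with $k=N^{d/(2s+d)}$ therefore satisfies
$$E|\tilde\varphi(z)-\varphi(z)|^4\lesssim N^{-4s/(2s+d)}\le N^{-\gamma}.$$
Set $k_1=N$, $k_3=N^{2-2\gamma}$ and $k_2=(k_1k_3)^{1/2}$. Then $k_1\le k_2\le k_3\le N^2$ and $k_3^{-2s/d}\le N^{-\gamma}$.

*Step 3: bias.* Replacing $\varphi$ by $\varphi_{k_3}$ changes $\int F$ by $O(k_3^{-2s/d})$. Indeed, the quadratic remainder has this order. The linear term is $\int h'(\varphi_{k_3}-\varphi)$ with $h=\partial_yF(\cdot,\varphi)$ and $\|h\|_s\lesssim1$, and by orthogonality $h$ may be replaced by $h-\Pi_{k_3}h$.

Next, expand $F(z,\varphi_{k_3})$ to third order around $\tilde\varphi$. The integrated remainder has expected absolute value $O(N^{-\gamma})$. Write $\varphi_{k_3}-\tilde\varphi=e_1+e_2+e_3$, where
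$$e_1=\varphi_{k_1}-\tilde\varphi,\qquad e_2=\varphi_{k_2}-\varphi_{k_1},\qquad e_3=\varphi_{k_3}-\varphi_{k_2}.$$
The Taylor polynomial is a sum of terms
$$\frac1{m!}\int\partial_y^mF(z,\tilde\varphi)[e_{j_1},\dots,e_{j_m}]\,dz,\qquad 0\le m\le3.$$
Discard the cubic terms whose indices are a permutation of $(2,3,3)$ or $(3,3,3)$. Each of these is at most of order
$$k_1^{-s/d}k_2^{-2s/d}=(N^2k_3)^{-s/d}\le k_3^{-2s/d}.$$

*Step 4: variance.* In each remaining term, estimate the $i$th factor by replacing $\varphi_k$ with $\hat\varphi_k^{(i)}$. The sum of the resulting terms is $\hat I_t(\alpha)$. The error of an estimated factor $e_j$ is independent of the pilot and satisfies (10) with $k=k_j$.

By multilinearity, the estimation error is a bounded number of integrals, each containing at least one error factor. In each integral, apply the first bound of (10) to the error factor with the largest index, conditionally on the other parts of the sample. Apply the second bound to the other error factors. The at most two remaining factors have bounded fourth moments.

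In a retained cubic term, the two smallest indices $j,j'$ satisfy $k_jk_{j'}\le Nk_3$. Every integral therefore has mean square $O(k_3/N^2)=O(N^{-2\gamma})$. This proves $E|\hat I_t(\alpha)-I_t(\alpha)|\lesssim N^{-\gamma}$.

*Step 5: uniformity.* The estimator is linear in $F$, and the argument used only bounds on derivatives of $F$. The same bound thus holds for each $\alpha$-derivative of the error. For a smooth function $h$ on a box in $\mathbb R^m$,
$$\sup|h|\lesssim\sum_{j\in\{0,1\}^m}\int|\partial^jh|. \tag{11}$$
This gives the bound for the supremum over $\alpha$. Finally, truncate each coordinate of $\hat I_t$ at a known bound for $|I_t|$, which cannot increase the error. $\square$

### Proof of Theorem 1

For bounded $h$, symmetrisation and Doob's inequality, applied after ordering the $X_i$, give
$$E\sup_{t\le b}\big|(\mathbb P_n-E)[h(Z)\delta1\{X\le t\}]\big|\lesssim\{\Pr(X\le b)/n\}^{1/2}\lesssim(b/n)^{1/2}.$$
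By (11), this bound holds for the first term of $\hat\Psi$ with a supremum over $\beta$ inside the expectation.

At each $y$, the integrand of the second term depends on the candidate only through $\alpha=(\theta,\beta,\Lambda(y)/y)$. By (11), its maximal error has expectation $O(n^{-1/2})$. Lemma 3 controls the third term.

Hence, for each $b\le1$, there are random variables $\mathcal E_1,\mathcal E_2$ such that, simultaneously for all candidates,
$$\|\hat\Psi(\vartheta)-\Psi(\vartheta)\|_{[0,b]}\le\mathcal E_1+|\kappa(\theta)|\mathcal E_2, \tag{12}$$
where
$$E\mathcal E_1\lesssim(b/n)^{1/2},\qquad \mathcal E_2\lesssim b^3,\qquad E\mathcal E_2\lesssim b^3(nb)^{-\gamma}.$$

Let $\vartheta_b$ be the minimiser on a fixed window $[0,b]$ with $b\le b_0$. Comparing it with $\vartheta_0$, and using (3) and (12), gives
$$b|\beta_b-\beta_0|+b^2|\theta_b-\theta_0|\lesssim\mathcal E_1+\{|\kappa(\theta_0)|+|\kappa(\theta_b)|\}\mathcal E_2+b/n.$$
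Replacing $\kappa(\theta_b)$ by $\kappa(\theta_0)$ costs $O(b^3|\theta_b-\theta_0|)$. For small $b_0$ this is absorbed by the left side, so
$$|\beta_b-\beta_0|+b|\theta_b-\theta_0|\lesssim b^{-1}\{\mathcal E_1+|\kappa(\theta_0)|\mathcal E_2\}+1/n. \tag{13}$$

*First step.* By (13), $|\tilde\theta-\theta_0|\le O(b_0)|\kappa(\theta_0)|+O_P(n^{-1/2})$. Since $\kappa$ is Lipschitz, a small $b_0$ ensures
$$|D_n(\tilde\theta)-D_n(\theta_0)|\le\tfrac12D_n(\theta_0)+O_P(1).$$
Both values of $D_n$ are at least 1, so their ratio and its reciprocal are $O_P(1)$.

*Second step.* Conditionally on the first half of the sample, the right side of (13) at $b=\hat b$ has expectation of order at most
$$(n\hat b)^{-1/2}+|\kappa(\theta_0)|\hat b^2(n\hat b)^{-\gamma}\le(n\hat b)^{-1/2}\big\{1+D_n(\theta_0)\hat b^{(5-2\gamma)/2}\big\}=O_P\{r_{0,n}(\theta_0)\}.$$
This is the claim for $\hat\beta$. Dividing by $\hat b$ gives the claim for $\hat\theta$.

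*Third step.* Note that $r_{0,n}\le r_{1,n}\le r_{2,n}$. By (9), $\|\Psi^{(1)}(\hat\theta,\hat\beta,\Lambda_0)\|_{[0,1]}=O_P(r_{1,n})$. The right side of (12), with $b=1$ and $\theta=\hat\theta$, is
$$O_P\{n^{-1/2}+|\kappa(\theta_0)|n^{-\gamma}+r_{1,n}\}=O_P(r_{2,n}).$$
Hence $\|\Psi^{(1)}(\hat\theta,\hat\beta,\hat\Lambda)\|_{[0,1]}=O_P(r_{2,n})$, and (4) gives the claim for $\hat S$. All constants are uniform over $\mathcal P_s$. $\square$

### Proof of Theorem 2

Constants may now depend also on $\beta_0,\lambda_0,\mu_0,\Theta_0,t^*$ and the law of $Z$. They do not depend on $\theta_0$, on $n$, or on the small number $\eta>0$ that is chosen last. Put $\kappa_0=\kappa(\theta_0)$. Let $\sigma=1$ if $\kappa_0\ge0$ and $\sigma=-1$ otherwise.

For a constant $M$ chosen below and small $\varepsilon\ge0$, define
$$\lambda_\varepsilon(t)=\lambda_0(t)-\sigma\varepsilon Mt^\nu e^{Mt},\qquad\beta_\varepsilon=\beta_0+\varepsilon\iota1\{\nu=0\},\qquad\theta_\varepsilon=\theta_0+\varepsilon1\{\nu=1\},$$
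where $\iota=(1,0,\dots,0)'$. Let $S_\varepsilon$ be the corresponding survival function. The value of $\psi_\nu$ moves by at least a constant multiple of $\varepsilon$.

We will construct smooth points $\omega_U=(\theta_\varepsilon,\beta_\varepsilon,\lambda_\varepsilon,\mu_U)$, indexed by a random vector $U$, with $\varepsilon\asymp\eta r_{\nu,n}(\theta_0)$ and
$$\|\omega_U-\omega_0\|\lesssim\eta^{1/2},\qquad\chi^2\big(E_UP_U^n,\ P_0^n\big)\le e^{O(\eta^2)}-1. \tag{14}$$
Here $P_U$ and $P_0$ are the laws of one observation.

This suffices. For small $\eta$, the points $\omega_U$ are regular and within $\varrho$ of $\omega_0$. The mixture is then at total variation distance less than $1/2$ from $P_0^n$. The two error probabilities of any test between them sum to more than $1/2$. Applying this to the test that picks the value of $\psi_\nu$ nearer to $\hat\psi$ proves the theorem.

If $s\ge d/4$ or $D_n(\theta_0)=1$, then $r_{\nu,n}\asymp n^{-1/2}$. Take $M=1$, $\varepsilon=\eta n^{-1/2}$ and $\mu_U=\mu_0$. The likelihood ratio of one observation is $1+O(\varepsilon)$, which gives (14). From now on, let $s<d/4$ and $D_n(\theta_0)>1$.

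*Step 1: the discrepancy to be hidden.* Put
$$Q(\varepsilon,t,z)=\frac{f_0}{\lambda_\varepsilon e^{z'\beta_\varepsilon}}-G_{\theta_\varepsilon}(S_\varepsilon,\pi_0).$$
This function is smooth and vanishes at $\varepsilon=0$. It is also $O(t^\nu)$. For $\nu=1$ this follows from $G_\theta(1,1)=1$. For $\nu=2$ it follows because $\lambda_\varepsilon-\lambda_0$ and $S_\varepsilon-S_0$ are $O(t^2)$. By Taylor's formula,
$$Q=\sigma\varepsilon t^\nu w_1(\varepsilon,t,z)$$
with $w_1$ smooth.

We have $\int_0^tMy^\nu e^{My}dy\le t^\nu e^{Mt}$ and $\partial_\theta G_\theta(S_0,\pi_0)=O(t)$. Therefore
$$\sigma\,\partial_\varepsilon Q\big|_{\varepsilon=0}=t^\nu e^{Mt}\big\{MG_{\theta_0}(S_0,\pi_0)/\lambda_0+O(1)\big\},$$
where the $O(1)$ term is bounded independently of $M$. Fix $M$ so large that $w_1\ge1$ for all small $\varepsilon$.

*Step 2: the amplitude.* Let $\Upsilon$ be a smooth, non-constant function with period 1 and mean zero. Let $U^*$ be uniform on $[0,1]$. By (1) and Assumption 1(iii),
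$$E\,G_{\theta_\varepsilon}\{S_\varepsilon,\pi_0+A\Upsilon(U^*)\}-G_{\theta_\varepsilon}(S_\varepsilon,\pi_0)=\kappa(\theta_\varepsilon)A^2w_2(A,\varepsilon,t,z),$$
where $w_2$ is smooth and bounded away from zero for small $A$ and $\varepsilon$. By the implicit function theorem and compactness, the equation $A(w_2/w_1)^{1/2}=y$ has a solution $A=y\,w_3(y,\varepsilon,t,z)$ for small $y$, with $w_3$ smooth. The functions $w_1,w_2,w_3$ are also smooth in $\theta_0$ for each value of $\sigma$, so their bounds do not deteriorate as $\kappa_0\to0$.

Set $b=D_n(\theta_0)^{-2/(5-2\gamma)}$ if $\nu\le1$, and $b=1$ if $\nu=2$. Put $N=nb$, which is at least 1 for large $n$. Take
$$\varepsilon=\eta|\kappa_0|b^{2-\nu}N^{-\gamma}=\eta\,r_{\nu,n}(\theta_0).$$
For $\nu\le1$ this means $\varepsilon b^\nu=\eta N^{-1/2}$. Since $\varepsilon\le\eta|\kappa_0|$, the ratio $\kappa(\theta_\varepsilon)/\kappa_0$ lies in $[1/2,2]$ for small $\eta$.

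Let $A(t,z)$ be the solution above at $y=\{\varepsilon t^\nu/|\kappa(\theta_\varepsilon)|\}^{1/2}=O(\eta^{1/2})$. Then $\kappa(\theta_\varepsilon)A^2w_2=Q$, that is,
$$\lambda_\varepsilon e^{z'\beta_\varepsilon}\,E\,G_{\theta_\varepsilon}\{S_\varepsilon,\pi_0+A\Upsilon(U^*)\}=f_0. \tag{15}$$
If $\nu\le1$, multiply $A$ by a fixed smooth function of $t/b$ with values in $[0,1]$, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. We keep the name $A$. In every case $A$ is now smooth. Equation (15) holds for $t\ge b$ if $\nu\le1$, and for all $t$ if $\nu=2$.

Cover $[0,1]$ by $J_0=[0,b]$ and the intervals $J_l=[2^{l-1}b,2^lb]$ with $l\ge1$ and $2^{l-1}b<1$. Put $a_l=(\eta N^{-\gamma}2^{-l})^{1/2}$. Since $y/t\asymp a_0(t/b)^{\nu/2-1}$, we have on $J_l\cap(0,1]$, for $i\in\{0,1\}$ and each multi-index $j$,
$$|\partial_t^i\partial_z^jA|\lesssim a_lt^{1-i},\qquad\varepsilon t^\nu\lesssim a_l^2. \tag{16}$$

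*Step 3: a random phase.* For each $l$, divide $[0,1]^d$ into cubes $B_{lk}$ of side
$$h_l=1\big/\big\lceil(2^lN^{2-2\gamma})^{1/d}\big\rceil.$$
Let $\chi_{lk}(t,z)$ be a product of rescaled bump functions that equals 1 on $J_l\times B_{lk}$. Its support in $z$ lies in the concentric cube of side $3h_l$. Its support in $t\ge0$ lies in $[2^{l-2}b,2^{l+1}b]$, or in $[0,2b]$ if $l=0$. These supports have bounded overlap.

Let $U=(U_{lk})$ be independent and uniform on $[0,1]$, and define
$$\Phi=\sum_{l,k}U_{lk}\chi_{lk},\qquad\zeta=A\,\Upsilon(\Phi).$$
At every $(t,z)$, at least one $\chi_{lk}$ equals 1. Hence $\Phi(t,z)$ is exactly uniform modulo 1 at every point. In particular $E\zeta=0$, and so $E\partial_t\zeta=0$. By (16), for every $U$ and on $J_l\cap(0,1]$,
$$|\partial_t^i\partial_z^j\zeta|\lesssim a_lt^{1-i}h_l^{-|j|},\qquad i\in\{0,1\}. \tag{17}$$

*Step 4: membership in the model.* Regularity gives $\min\mu_0>0$, and hence $S_0-\pi_0\gtrsim t$. It also gives $\min\pi_0>1/L$. Both $|S_\varepsilon-S_0|$ and $|\zeta|$ are $O(\eta^{1/2}t)$. For small $\eta$ we thus have $1/L\le\pi_0+\zeta\le S_\varepsilon$, and we may define
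$$\Gamma_U=-\log\mathcal R_{\theta_\varepsilon}(S_\varepsilon,\pi_0+\zeta),\qquad\mu_U=\partial_t\Gamma_U.$$
Then $\Gamma_U(0|z)=0$, and
$$\Gamma_U-\Gamma_0=\varepsilon F_1(\varepsilon,t,z)+\zeta F_2(\varepsilon,t,z,\zeta)$$
with smooth $F_1$ and $F_2$. By (17), the $z$-derivatives of order $|j|$ of $\partial_t(\zeta F_2)$ are $O(a_lh_l^{-|j|})$ on $J_l$. Interpolating between consecutive orders gives
$$\|\mu_U(t|\cdot)-\mu_0(t|\cdot)\|_s\lesssim\varepsilon+a_lh_l^{-s}\lesssim\varepsilon+\eta^{1/2}2^{l(s/d-1/2)}\lesssim\eta^{1/2}.$$
Here we used $(2-2\gamma)s/d=\gamma/2$ and $s<d/4$. This is the first part of (14), and it implies $\mu_U>0$. Under $\omega_U$ the overall survival function is $\pi_0+\zeta$. By (2), the failure sub-density is
$$f_U=\lambda_\varepsilon e^{z'\beta_\varepsilon}G_{\theta_\varepsilon}(S_\varepsilon,\pi_0+\zeta).$$

*Step 5: the divergence.* Given $Z=z$, the law $P_U$ consists of the two sub-densities $f_U$ and $-\partial_t(\pi_0+\zeta)-f_U$, and of the mass $(\pi_0+\zeta)(1|z)$ at $X=1$. Under $P_0$ all three are bounded away from zero. Let $\ell_U=dP_U/dP_0-1$. It has three properties.

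(a) By (16) and (17), $|\ell_U|\lesssim a_l$ when $X\in J_l$.

(b) At $(X,Z)=(t,z)$, the value of $\ell_U$ depends on $U$ only through $\zeta(t,z)$ and $\partial_t\zeta(t,z)$. Changing $U_{lk}$ therefore changes $\ell_U$ only on the support of $\chi_{lk}$. This set has $P_0$-probability $O(2^lbh_l^d)$. The bound includes the atom at $X=1$, which lies in the support only if $2^{l+1}b\ge1$.

(c) Let $\bar\ell=E_U\ell_U$. By (15) and Step 3, $\bar\ell=0$ if $\nu=2$. If $\nu\le1$, then $\bar\ell=0$ on $\{X\ge b\}$. On $\{X<b\}$ we have $|\bar\ell|\lesssim|\kappa_0|A^2+|Q|\lesssim\varepsilon b^\nu=\eta N^{-1/2}$. In all cases $\int\bar\ell^2dP_0\lesssim\eta^2/n$.

Let $U'$ be an independent copy of $U$, and put $H=\int\ell_U\ell_{U'}dP_0$, so that $H\ge-1$. Then
$$1+\chi^2\big(E_UP_U^n,P_0^n\big)=E(1+H)^n\le Ee^{nH}.$$
By (c), $nEH\lesssim\eta^2$. By (a) and (b), changing $U_{lk}$ or $U'_{lk}$ changes $H$ by at most
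$$c_{lk}\lesssim a_l^2\,2^lbh_l^d=\eta N^{-\gamma}bh_l^d.$$
There are $h_l^{-d}$ cubes at level $l$, so
$$n^2\sum_{l,k}c_{lk}^2\lesssim\eta^2N^{2-2\gamma}\sum_lh_l^d\le\eta^2\sum_l2^{-l}\le2\eta^2.$$

The bounded differences inequality (McDiarmid, 1989) states that a function $H$ of independent variables, with differences bounded by $c_i$, satisfies $Ee^{x(H-EH)}\le\exp(x^2\sum_ic_i^2/8)$. Taking $x=n$ gives $Ee^{nH}\le e^{O(\eta^2)}$. This is the second part of (14). $\square$

### Proof of Corollary 1

Let $\mathcal X$ be the closure, in the norm of Section 4.3, of the set of regular points with $\kappa(\theta)\ne0$. It is a complete metric space. Its points satisfy Assumption 2, because the conditions there are closed. Put
$$\mathcal X_m=\Big\{\omega\in\mathcal X:\ \Pr\nolimits_\omega\big(|\hat\psi_n-\psi_\nu(\omega)|>m\epsilon_n\big)\le1/8\ \text{ for all }n\ge m\Big\}.$$
The map $\omega\mapsto P_\omega$ is continuous in total variation, and $\psi_\nu$ is continuous. The displayed probabilities are therefore lower semicontinuous, and each $\mathcal X_m$ is closed.

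Suppose the error is $O_P(\epsilon_n)$ at every point. Then $\mathcal X=\bigcup_m\mathcal X_m$, and by Baire's theorem some $\mathcal X_m$ has non-empty interior in $\mathcal X$. This interior contains a regular point with non-zero curvature, together with all regular points in a ball around it. Theorem 2 at that point gives a contradiction for large $n$. $\square$

### Proof of Proposition 1

For the Gumbel copula,
$$-\log\pi=\{(\Lambda e^{z'\beta})^\theta+\Gamma^\theta\}^{1/\theta},\qquad G_\theta(u,p)=p\,(\log u/\log p)^{\theta-1}.$$
Take $\varepsilon=\eta n^{-\gamma}$, $\beta_\varepsilon=\beta_0+\varepsilon\iota$ and $\lambda_\varepsilon=e^{-2\varepsilon}\lambda_0$. If the overall survival function has the value $\pi_0+tx$, then (2) gives the failure sub-density
$$e^{-\theta\varepsilon(2-z_1)}f_0\,\Xi(x,t,z),\qquad\Xi=\frac{k(\pi_0+tx)}{k(\pi_0)},\qquad k(p)=p(-\log p)^{1-\theta}.$$

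For small $x$, the function $-t^{-1}\log(\pi_0+tx)$ is smooth and positive, including at $t=0$. Hence $\Xi$ is smooth. Moreover,
$$\partial_x^2\Xi\big|_{x=0}=\frac{(\theta-1)(\theta-\log\pi_0)\,t^2}{(\pi_0\log\pi_0)^2}$$
is bounded away from zero. As in Step 2 of the proof of Theorem 2, the equation
$$E\,\Xi\{A\Upsilon(U^*),t,z\}=e^{\theta\varepsilon(2-z_1)}$$
has a smooth solution $A(t,z)$. This solution and each of its derivatives are $O(\varepsilon^{1/2})$.

Use the phase of Step 3 with $b=1$ and $N=n$. It does not depend on $t\in[0,1]$. Put $\zeta=tA\Upsilon(\Phi)$ and
$$\Gamma_U=t\Big[\{-t^{-1}\log(\pi_0+\zeta)\}^\theta-\{t^{-1}\Lambda_\varepsilon e^{z'\beta_\varepsilon}\}^\theta\Big]^{1/\theta}.$$
The expression in square brackets is close to $(\Gamma_0/t)^\theta$, which is bounded away from zero. So $\Gamma_U/t$ is a smooth function of $(\varepsilon,t,z,A\Upsilon(\Phi))$. The bounds of Step 4 give $\|\omega_U-\omega_0\|\lesssim\eta^{1/2}$.

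Both sub-densities under $P_0$ are bounded away from zero. Properties (a) and (b) of Step 5 hold, and $\bar\ell=0$ by the choice of $A$. Thus (14) holds, while the first coordinate of $\beta$ has moved by $\eta n^{-\gamma}$. $\square$
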